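# Option-Implied Term Structures from Four Strikes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The VIX formula requires options at every strike, but long maturities are quoted over a narrow range. This paper shows that maturities can replace the missing strikes. Suppose that the risk-neutral moment generating function has a long-run factorization with exponentially small remainder and that returns are nonlattice, as in standard stochastic volatility models with jumps. Then prices at any four fixed moneyness levels, along any infinite set of maturities, identify the long-run variance swap rate. They identify the rate at maturity $\tau$ up to an exponentially small error. No three strikes suffice. I also find the minimax length of confidence intervals, up to constants in the exponents, over a nonparametric class of geometrically mixing latent-state models with exponential tails and small per-period volatility $s$. With price errors of size $n^{-1/2}$ and $T\ge C\log n$ consecutive maturities, it is
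$$n^{-1/2+\Theta\left(s^{2/3}+\sqrt{\log n/T}\right)}+e^{-\Theta(\tau)} .$$

*JEL classification:* C14, C58, G13

*Key words:* identification, minimax rates, options, strike truncation, term structures, VIX

## 1 Introduction

Spanning formulas turn a continuum of strikes at one maturity into prices of variance, skewness and kurtosis (Bakshi et al. (2003), Carr and Wu (2009)). As maturity grows, the listed strikes cover less of the risk-neutral distribution, and the VIX puts its largest weights on the missing left tail. Vogt (2014) addressed this by fitting one sieve to all maturities, so that well-observed maturities inform the tails of the others. He found large gains in simulations and derived root-$n$ confidence intervals under the assumption that the spanning portfolio is a regular functional.

This leaves open how much of the extrapolated tail comes from the data and how much from the basis functions. Absence of arbitrage is not enough, since finitely many puts generally leave the log contract without a finite upper bound (Davis et al. (2014)). Standard pricing models share a further property: returns are driven by a time-homogeneous state that forgets its initial value. This paper determines what truncated strikes reveal under that property, with the state left unspecified.

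There are three main results. First, under a long-run factorization and a nonlattice condition, any four strikes identify the level and the $1/\tau$ coefficient of the variance swap term structure, and likewise for every cumulant. The strikes may be arbitrarily close together. Second, this is sharp. For any three strikes, two such models have identical prices at every maturity and different long-run variance swap rates. The exponentially small remainder is not identified even by a half-line of strikes. Third, on a class of mixing models with exponential tails and small per-period volatility, a finite-sample confidence band based on four strikes has minimax length up to constants in the exponents. Its noise term has a nearly parametric rate when many maturities are observed, but the parametric rate is unattainable. On this class, therefore, truncation is a lasting obstacle at short maturities and an exponentially vanishing one at long maturities.

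The paper is related to three literatures. Corrections for missing strikes usually treat one maturity at a time. They extrapolate implied volatility (Jiang and Tian (2005)) or project the payoff on traded options, with an error bound that depends on a reference density (de Vries (2026)). Belomestny and Reiß (2006) obtain minimax rates for Lévy models from an unbounded strike range. A second literature derives large-maturity prices from a given model (Lewis (2000), Tehranchi (2009), Forde and Jacquier (2011)). I invert these expansions, using the factorization of Hansen and Scheinkman (2009). A third literature recovers a random walk from partial information on its marginals, such as a half-line (Kwaśnicki (2020)) or return probabilities (Larsen (2024)). Larsen's observation that a full Laplace expansion determines one combination of two inverse branches is the closest antecedent of my first step. He separates the branches by Galois theory, for finitely supported walks. Here the branches carry unknown weights generated by a latent state, and strikes separate them. To my knowledge the four-strike threshold and the rates are new.

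## 2 Main Idea

Maturities $\tau=1,2,\dots$ are counted in periods, and interest rates and dividends are deterministic. Let $X_\tau$ be the log ratio of the underlying to its time-0 forward price. Then $X_0=0$, and $e^{X}$ is a martingale under the risk-neutral expectation $\mathbb E$. The put price at log-moneyness $k$, per unit of discounted strike, and the synthetic variance swap are
$$P_\tau(k)=\mathbb E(1-e^{X_\tau-k})^+,\qquad SVS(\tau)=-\tfrac2\tau\,\mathbb EX_\tau .$$
The second quantity is the squared VIX in per-period units. A *strike* will mean a fixed value of $k$. With $M_\tau(z)=\mathbb Ee^{zX_\tau}$, Fourier inversion on any vertical line in $0<\operatorname{Re}z<1$ gives
$$1-P_\tau(k)=\frac1{2\pi i}\int \frac{M_\tau(z)e^{-kz}}{z(1-z)}\,dz. \tag{2.1}$$

Mean reversion suggests that $M_\tau(z)\approx a(z)e^{\tau\lambda(z)}$, with $\lambda$ strictly convex. In that case
$$SVS(\tau)=-2\lambda'(0)-2a'(0)/\tau+\text{exponentially small terms}, \tag{2.2}$$
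and $SVS(\infty)=-2\lambda'(0)$. The martingale property forces $\lambda(0)=\lambda(1)=0$ and $a(0)=a(1)=1$. So $\lambda$ has a minimum $\lambda_*<0$ at some $\theta\in(0,1)$, and this point governs (2.1) at long maturities.

For $q>\lambda_*$, up to and slightly beyond $0$, let $z_-(q)<\theta<z_+(q)$ solve $\lambda(z)=q$. The term structure at the single strike $k$ turns out to reveal the function
$$J_k(q)=A_-(q)e^{-kz_-(q)}+A_+(q)e^{-kz_+(q)},\qquad A_\pm=\pm\frac{(e^q-1)\,a(z_\pm)\,z_\pm'}{z_\pm(z_\pm-1)} . \tag{2.3}$$
There are four unknown functions on the right, and four strikes separate them. For example, choose weights with $\sum_j\omega_j(1,k_j,e^{-k_j},k_je^{-k_j})=(0,1,0,0)$. Since $z_-(0)=0$, $z_+(0)=1$ and $A_\pm(0)=1$,
$$\frac{2}{SVS(\infty)}=\sum_{j=1}^4\omega_j\,J_{k_j}'(0). \tag{2.4}$$
Formula (2.4) replaces the integral across strikes by an operation across maturities.

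That operation is an analytic continuation, which is usually unstable (Trefethen (2020)). Here it covers a short distance. In the variable $u=\sqrt{q-\lambda_*}$, prices control a sector of angle $\pi/2$, and the required points lie within a distance of order $s$, the per-period volatility. The complementary angle is $3\pi/2$, so a fraction of order $s^{2/3}$ of the digits is lost.

## 3 Estimation Framework

### 3.1 The Long-Run Factorization

**Assumption 1.** There are $\delta>0$ and holomorphic functions $\lambda,a$ on a complex neighborhood of $[0,1]$, with $\lambda''>0$ and $a>0$ on $[0,1]$, such that:

(i) $M_\tau(z)=e^{\tau\lambda(z)}[a(z)+O(e^{-\delta\tau})]$ uniformly on that neighborhood;

(ii) for each $\eta>0$, $e^{-\tau\lambda_*}\sup_{|\xi|\ge\eta}|M_\tau(\theta+i\xi)|$ tends to zero exponentially fast.

Part (ii) is the nonlattice condition. By part (i) and Cauchy's formula, the $j$th cumulant of $X_\tau$ is $\tau\lambda^{(j)}(0)+(\log a)^{(j)}(0)+O(e^{-\delta\tau})$, which gives (2.2).

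### 3.2 The Model Class

Uniform inference requires uniform constants. Fix $B\ge20$.

**Definition 3.1.** A model belongs to $\mathcal M(B,s)$ if the following holds. There is a state process $V_t$ on an arbitrary measurable space, with $V_0$ nonrandom. The law of $(X_{t+1}-X_t,V_{t+1})$ given the past is a fixed kernel of $V_t$. There are a function $\bar f\ge1$ with $\bar f(V_0)\le B$ and a probability $\pi$ with $\pi\bar f<\infty$ such that, for all states $v$, all $t\ge0$ and all real $\xi$:

(a) $\mathbb E_ve^{X_1}=1$;

(b) $\mathbb E_v[e^{|X_1|/s}\bar f(V_1)]\le B\bar f(v)$;

(c) $|\mathbb E_vf(V_t)-\pi f|\le Be^{-t/B}\bar f(v)$ whenever $|f|\le\bar f$;

(d) $|M_t(i\xi/s)|\le B\exp(-t\min(\xi^2,1)/B)$.

These conditions express absence of arbitrage, exponential tails on the scale $s$, geometric mixing, and nonlattice returns. The class does not restrict the number of factors and does not require a smooth density. Neither the state nor its law is observed.

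For the rate results I take $s\le s_0(B)\le1$, so that little variance accumulates within one mixing time. Assumption 1 then holds on the class (Lemma A.2). The positive constants $c,c_0,C$ depend only on $B$. The constant $K$ may also depend on $s$ and the strikes. The values of $c,C,K$ may change from line to line.

### 3.3 The Confidence Band

Let $\mathcal K$ be a finite set of at least four strikes. The data are
$$\hat P_\tau(k)=P_\tau(k)+\varepsilon\,e_{\tau,k},\qquad k\in\mathcal K,\quad \tau=1,\dots,T,$$
with independent standard normal errors and $L=\log(1/\varepsilon)\ge1$. Averaging $n$ quotes per contract corresponds to $\varepsilon=n^{-1/2}$.

Select any four of the strikes and put $T'=\min(T,\lceil L^3\rceil)$. Accept a model in $\mathcal M(B,s)$ if its prices differ from the data by less than $\varepsilon\sqrt{2\log(160T')}$ at these strikes and all $\tau\le T'$. The band at $\tau\in\{1,2,\dots,\infty\}$ is the smallest interval containing $SVS(\tau)$ for every accepted model. By the union bound, it covers the whole term structure with probability at least $0.95$.

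## 4 Asymptotic Results

**Proposition 1.** (*Identification*) Let two models satisfy Assumption 1. Suppose their put prices agree at four distinct strikes for infinitely many maturities. Then they have the same $\lambda$ and $a$. In particular they share $SVS(\infty)$, which is given by (2.4). Their values of $SVS(\tau)$, and of each cumulant of $X_\tau$, differ by an amount exponentially small in $\tau$.

*Proof.* Appendix B.1. □

This result needs neither small volatility nor consecutive maturities. The next one shows what cannot be learned, even from exact prices.

**Proposition 2.** (*Limits of identification*) Let $s\le s_0$. Each of the following holds for some pair of models in $\mathcal M(B,s)$.

(i) Given any three strikes, prices agree at those strikes for all maturities, but $SVS(\infty)$ differs.

(ii) Given $k_0$ and $\tau$, prices agree at all strikes $k\ge k_0$ and all maturities, but $SVS(\tau)$ differs by at least $e^{-\tau}/K$.

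(iii) Given $T$, prices agree at all strikes and all maturities up to $T$, but $SVS(\tau)$ differs by at least $e^{-T}/K$ for every $T<\tau\le\infty$.

*Proof.* Appendix B.2. □

The rates depend on
$$\beta=s^{2/3}+\sqrt{L/T}.$$

**Proposition 3.** (*Stability*) Let $s\le s_0$ and $1\le L\le c_0T$. Suppose the put prices of two models in $\mathcal M(B,s)$ differ by at most $e^{-L}$ at four distinct strikes and all maturities up to $T$. Then, for all $\tau\le\infty$,
$$|SVS(\tau)-\widetilde{SVS}(\tau)|\le K\big[e^{-(1-C\beta)L}+e^{-c\tau}\big].$$
The same bound holds for the $j$th cumulant of $X_\tau$ divided by $\tau$, with $K$ depending on $j$.

*Proof.* Appendix B.3. □

Proposition 3 is deterministic, so it also applies to bid-ask bounds. For the statistical problem, consider all intervals that cover $SVS(\tau)$ with probability at least $0.95$ at every model in $\mathcal M(B,s)$. Let $\mathcal L(\tau)$ be the infimum of their worst-case expected lengths.

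**Proposition 4.** (*Minimax inference*) Let $s\le s_0$ and $1\le\tau\le\infty$. If $L\le c_0T$, then
$$K^{-1}\big[\varepsilon^{1-c\beta}+e^{-\tau}\big]\le\mathcal L(\tau)\le K\big[\varepsilon^{1-C\beta}+e^{-c\tau}\big].$$
If $L>c_0T$, then
$$K^{-1}e^{-\min(\tau,T)}\le\mathcal L(\tau)\le Ke^{-c\min(\tau,T)} .$$
The band of Section 3.3 attains the upper bounds simultaneously in $\tau$.

*Proof.* Appendix B.4. □

**Remark 4.1.** Further strikes can change the constants but not the form of these rates. The first term of the lower bound already arises with i.i.d. returns. Intervals of length $O(n^{-1/2})$ are thus never uniformly valid on this class. This does not contradict Proposition 4 of Vogt (2014), which is pointwise and assumes regularity.

**Remark 4.2.** The constants are not optimized, and $K$ may be very large. The band is defined by an infinite-dimensional optimization. I make no claim about its computation or its width at currently listed maturities.

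## 5 Application: Stochastic Volatility with Jumps

Consider the double-jump model of Duffie et al. (2000), which Vogt (2014) uses for simulations. The variance $V$ has mean reversion $\varkappa>0$ toward $\bar V>0$, volatility $\nu\sqrt V$ with $\nu>0$, and correlation $\rho\in(-1,0]$ with returns. Jumps $(J,J_V)$ arrive at rate $\iota\ge0$. Assume that $J_V\ge0$ and that their joint moment generating function is finite near $[0,1]\times\{0\}$.

**Proposition 5.** This model satisfies Assumption 1.

*Proof.* Appendix B.5. □

If this model generates the data, four strikes therefore determine its long-run variance swap rate among *all* models satisfying Assumption 1. The econometrician need not know the parametric form.

## 6 Conclusion

Under the factorization and nonlattice conditions, four term structures of option prices determine the long end of the VIX term structure, and three do not. On the small-volatility class, the cost of truncation is a loss of order $s^{2/3}+\sqrt{\log n/T}$ in the rate exponent, plus a remainder exponentially small in maturity. The exact constants in these exponents, a practical algorithm, and the case of long-memory volatility remain open.

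## References

- Bakshi G, Kapadia N, Madan D. 2003. Stock return characteristics, skew laws, and the differential pricing of individual equity options. *Review of Financial Studies* **16**: 101–143.
- Belomestny D, Reiß M. 2006. Spectral calibration of exponential Lévy models. *Finance and Stochastics* **10**: 449–474.
- Carr P, Wu L. 2009. Variance risk premiums. *Review of Financial Studies* **22**: 1311–1341.
- Chover J, Ney P, Wainger S. 1973. Functions of probability measures. *Journal d'Analyse Mathématique* **26**: 255–302.
- Davis M, Obłój J, Raval V. 2014. Arbitrage bounds for prices of weighted variance swaps. *Mathematical Finance* **24**: 821–854.
- de Vries T. 2026. Recovering risk-neutral moments from options. arXiv:2601.14852.
- Duffie D, Pan J, Singleton K. 2000. Transform analysis and asset pricing for affine jump-diffusions. *Econometrica* **68**: 1343–1376.
- Forde M, Jacquier A. 2011. The large-maturity smile for the Heston model. *Finance and Stochastics* **15**: 755–780.
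- Hansen LP, Scheinkman JA. 2009. Long-term risk: An operator approach. *Econometrica* **77**: 177–234.
- Jiang G, Tian Y. 2005. The model-free implied volatility and its information content. *Review of Financial Studies* **18**: 1305–1342.
- Keller-Ressel M. 2011. Moment explosions and long-term behavior of affine stochastic volatility models. *Mathematical Finance* **21**: 73–98.
- Kwaśnicki M. 2020. Random walks are determined by their trace on the positive half-line. *Annales Henri Lebesgue* **3**: 1389–1397.
- Larsen M. 2024. Can one hear the shape of a random walk? arXiv:2412.19762.
- Lewis AL. 2000. *Option Valuation under Stochastic Volatility*. Finance Press.
- Nagaev SV. 1957. Some limit theorems for stationary Markov chains. *Theory of Probability and Its Applications* **2**: 378–406.
- Podlubny I. 1999. *Fractional Differential Equations*. Academic Press.
- Ransford T. 1995. *Potential Theory in the Complex Plane*. Cambridge University Press.
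- Tehranchi MR. 2009. Asymptotics of implied volatility far from maturity. *Journal of Applied Probability* **46**: 629–650.
- Tougeron JC. 1972. *Idéaux de fonctions différentiables*. Springer.
- Trefethen LN. 2020. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* **60**: 901–915.
- Vogt E. 2014. Option-implied term structures. Federal Reserve Bank of New York Staff Report 706.

## A Definitions and Preliminary Results

### A.1 Separating the Branches

Under Assumption 1, define $Z$ near $0$ by $\lambda(Z(u))=\lambda_*+u^2$, $Z(0)=\theta$ and $Z'(0)>0$. Put
$$g_k(u)=\frac{a(Z)\,(e^{\lambda(Z)}-1)}{Z(Z-1)}\,e^{-kZ}\,Z',\qquad Z=Z(u).$$
Then $g_k(0)>0$. Since $z_\pm(\lambda_*+u^2)=Z(\pm u)$ for $u>0$,
$$J_k(\lambda_*+u^2)=\frac{g_k(u)+g_k(-u)}{2u}. \tag{A.1}$$
The singularities of $A_\pm$ at $q=0$ are removable. Thus $J_k$ is real analytic on an interval $(\lambda_*,q_0)$ with $q_0>0$.

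**Lemma A.1.** Fix four distinct strikes. Each derivative of $z_\pm$ and $A_\pm$ at $0$ is a fixed polynomial in finitely many derivatives at $0$ of the four functions $J_k$. Each derivative of $\lambda$ and $a$ at $0$ is a fixed polynomial in these and $1/z_-'(0)=\lambda'(0)$.

*Proof.* For $j\ge1$, differentiating (2.3) at $q=0$ gives
$$J_k^{(j)}=A_-^{(j)}-kz_-^{(j)}+e^{-k}\big(A_+^{(j)}-kz_+^{(j)}\big)+\text{a polynomial in lower derivatives},$$
and the last term vanishes for $j=1$. By Rolle's theorem, a nontrivial combination of $1,k,e^{-k},ke^{-k}$ has at most three real zeros. The $4\times4$ system is therefore invertible, which proves (2.4) and, by induction, the first claim. For the second claim, $\lambda$ is the inverse of $z_-$ near $0$, and $a(z_-)=A_-z_-(1-z_-)/[(e^q-1)z_-']$. □

### A.2 Uniform Estimates

**Lemma A.2.** There are $r,\delta,s_0>0$, depending only on $B$, with the following property. For $s\le s_0$, every model in $\mathcal M(B,s)$ satisfies Assumption 1, and on $|z|\le r/s$,
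$$|M_\tau-ae^{\tau\lambda}|\le Ce^{-\delta\tau},\quad |\lambda|\le\delta/2,\quad|a-1|\le\tfrac12,\quad cs^2\le\operatorname{Re}\lambda''\le Cs^2 .$$
In particular $c\le\theta\le1-c$, and $-\lambda_*$ and $-\lambda'(0)$ lie in $[cs^2,Cs^2]$.

*Proof.* This is the method of Nagaev (1957). On functions with norm $\sup|f|/\bar f$, let $\mathsf A_\zeta f(v)=\mathbb E_v[e^{\zeta X_1/s}f(V_1)]$. By (b), this family is holomorphic with norm at most $B$ for $|\zeta|<1$. Also $M_\tau(\zeta/s)=\mathsf A_\zeta^\tau1(V_0)$.

Put $\delta=1/(2B)$. By (c), the resolvent
$$(p-\mathsf A_0)^{-1}=\frac{\pi}{p-1}+\sum_{t\ge0}p^{-t-1}(\mathsf A_0^t-\pi)$$
has norm at most $C$ when $|p|\ge e^{-\delta}$ and $|p-1|\ge\delta/4$. A Neumann series extends this bound to $\mathsf A_\zeta$ for $|\zeta|\le r$. The spectral projection for the circle $|p-1|=\delta/4$ is then within $C|\zeta|$ of $\pi$ and has rank one. Let $e^{\lambda(\zeta/s)}$ be its eigenvalue, and let $a(\zeta/s)$ be the projection of $1$ evaluated at $V_0$. Integration over $|p|=e^{-\delta}$ bounds the remainder.

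Letting $\tau\to\infty$ in (d) gives $\operatorname{Re}\lambda(i\xi/s)\le-\xi^2/B$ for small $\xi$, so $\lambda''(0)\ge2s^2/B$. Cauchy's estimates give the stated bounds after shrinking $r$. For small $s$ the disc contains $[0,1]$, and Assumption 1(i) follows. So do the last claims, because $\lambda(0)=\lambda(1)=0$.

For $|\xi|\le r/(2s)$ we have $\operatorname{Re}\lambda(\theta+i\xi)\le\lambda_*-cs^2\xi^2$. For larger $|\xi|$, note that $|M_\tau|\le1$ on the strip $0\le\operatorname{Re}z\le1$, and $|M_\tau|\le Be^{-c\tau}$ on the segment $i[\xi-1,\xi+1]$. That segment has harmonic measure at least $c$ from $\theta+i\xi$, so $|M_\tau(\theta+i\xi)|\le Be^{-c\tau}$. For small $s$ we have $c>-\lambda_*$, which proves Assumption 1(ii). □

The calendar spreads $d_\tau(k)=P_{\tau+1}(k)-P_\tau(k)$ are nonnegative and sum to at most one. Let $G_k(q)=\sum_{\tau\ge0}e^{-q\tau}d_\tau(k)$ for $\operatorname{Re}q\ge0$.

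**Lemma A.3.** There is $b>0$, depending only on $B$, such that the following hold uniformly on $\mathcal M(B,s)$ for $s\le s_0$.

(i) $K^{-1}\le d_\tau(k)\sqrt\tau e^{-\tau\lambda_*}\le K$ for $\tau\ge K$.

(ii) $g_k$ is holomorphic and bounded by $K$ on $|u|\le2b$, and $g_k(0)\ge1/K$. There is a function $S_k$, holomorphic and bounded by $K$ on $|q-\lambda_*|\le4b^2$, such that
$$G_k(q)=\frac{g_k(u)}{2u}+S_k(q)$$
whenever $q=\lambda_*+u^2$, $|u|\le2b$, $\operatorname{Re}u>0$ and $\operatorname{Re}q\ge0$.

(iii) $G_k$ extends holomorphically, with bound $K$, to $\operatorname{Re}q\ge-b^2$, $b^2/300\le|\operatorname{Im}q|\le2\pi-b^2/300$.

*Proof.* Apply Lemma A.2 in the variable $\zeta=sz$. It shows that $Z$ is holomorphic on $|u|\le2b_1$ for a small $b_1<1$ depending only on $B$. Moreover $sZ(u)=s\theta+c_1u+O(u^2)$ with $c\le c_1\le C$. The bounds on $g_k$ follow.

By (2.1), $d_\tau(k)$ is the integral of $(M_{\tau+1}-M_\tau)e^{-kz}/[2\pi i\,z(z-1)]$. This integrand has no poles in $|\operatorname{Re}z|<1/s$. Deform the contour to the arc $Z(iy)$, $|y|\le b_1$, join the ends of the arc horizontally to the imaginary axis, and continue along that axis.

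On the horizontal pieces $\lambda$ changes by at most $C(b_1+s)(s+b_1^2)$. Hence $\operatorname{Re}\lambda\le-b_1^2/2$ there, if $b_1$ and then $s_0$ are small. On the imaginary axis use (d). The remainder in Lemma A.2 vanishes at $z=0$ and $z=1$, so its quotient by $z(z-1)$ is $O(e^{-\delta\tau})$ by the maximum principle. Thus, for some $\delta_1>0$ depending only on $B$,
$$d_\tau(k)=\frac1{2\pi}\int_{-b_1}^{b_1}e^{\tau(\lambda_*-y^2)}g_k(iy)\,dy+O(Ke^{-\delta_1\tau}).$$
Laplace's method gives (i).

Summing over $\tau$ shows that $G_k(q)$ equals
$$\frac1{2\pi i}\int_{-ib_1}^{ib_1}\frac{g_k(t)\,dt}{1-e^{t^2+\lambda_*-q}}$$
plus a bounded holomorphic function on $\operatorname{Re}q\ge-\delta_1/2$. Take $b=\min(b_1,\sqrt{\delta_1})/4$. In the region of (iii) the denominator is bounded away from zero. For (ii), move the segment to the right half of the circle $|t|=b_1$. The pole at $t=u$ contributes $g_k(u)/(2u)$, and the remaining integral is holomorphic in $q$. □

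I also use the two-constants theorem (Ransford (1995), Section 4.3) in the following form. Let $\Psi\le0$ be subharmonic on the half-disc $\{|t|<R,\ \operatorname{Re}t>0\}$, with upper limit at most $-L$ on the diameter. Then
$$\Psi(t)\le-L\,(1-C\operatorname{Re}t/R)\qquad\text{for }|t|\le R/2. \tag{A.2}$$
Indeed, the harmonic measure of the semicircle extends by odd reflection, so it is $O(\operatorname{Re}t/R)$.

### A.3 Renewal Models

The counterexamples use the standardized variables
$$y=X/s,\quad \kappa=k/s,\quad\zeta=sz,\quad t=\zeta-s/2,\quad x=\zeta(\zeta-s)=t^2-s^2/4 .$$
Write $\hat h(\zeta)=\int e^{\zeta y}h(y)\,dy$. With $\vartheta^2=4+s^2/4$, the density $\ell^\circ(y)=(2/\vartheta)e^{-sy/2-\vartheta|y|}$ has transform
$$\ell(\zeta)=\frac4{4-x}=\frac4{\vartheta^2-t^2}.$$
By (2.1), a signed measure with transform $\Phi$ gives the payoff $\min(1,e^{sy-k})$ the value
$$\mathcal P_k(\Phi)=-\frac s{2\pi i}\int_{\operatorname{Re}t=0}\frac{\Phi(\zeta)e^{-\kappa\zeta}}{x}\,d\zeta. \tag{A.3}$$

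Let $W_n$, $n\ge1$, be the probabilities proportional to $2^{-n}n^{-2}$, and let $W(w)=\sum W_nw^n$. Call $H=\sum_{n\ge1}w^n\hat h_n(\zeta)$ *admissible* if the $h_n$ are real, $|h_n|\le W_n\ell^\circ/2$, and $H$ vanishes at $\zeta=0$ and $\zeta=s$.

Two admissible series $H_0,H$ define a model. The price is constant during i.i.d. waiting times with law $(W_n)$. At the end of a wait of length $n$, $y$ jumps with density $\ell^\circ+h_n/W_n$. The function $h_n$ is taken from $H_0$ for the first jump and from $H$ afterwards. Put $F_0=W\ell+H_0$ and $F=W\ell+H$. Conditioning on the last jump, and the renewal-reward theorem, give
$$\sum_{\tau\ge0}w^\tau M_\tau(\zeta/s)=\frac{1-W}{1-w}\Big[1+\frac{F_0}{1-F}\Big],\qquad SVS(\infty)=-\frac{2s\,\partial_\zeta F(0,1)}{W'(1)}. \tag{A.4}$$
The *base model* has $H_0=H=0$.

**Lemma A.4.** For $s\le1$ these models belong to $\mathcal M(20,s)$. So does every i.i.d. martingale model whose standardized return density lies between $\ell^\circ/2$ and $3\ell^\circ/2$.

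*Proof.* Take $\bar f=1$. Let the state be the time since the last jump, together with an indicator of the first wait. Condition (a) holds by construction, and (b) holds because $\int e^{|y|}\ell^\circ<3$. Since $W_{n+1}\le W_n/2$, a jump occurs with probability at least $1/2$ from every state. It resets the state, which gives (c). The kernel dominates $\frac14\ell^\circ$ times the point mass at the reset state. Hence
$$\|\mathsf A_{i\xi}\|\le1-\tfrac14(1-|\ell(i\xi)|)\le1-\min(\xi^2,1)/20,$$
which gives (d). The i.i.d. case is the same with a single state. □

## B Derivation of Main Results

### B.1 Identification

*Proof of Proposition 1.* Take the line $\operatorname{Re}z=\theta$ in (2.1). By Assumption 1, up to an exponentially small relative error, we may restrict it to a short segment around $\theta$ and replace $M_\tau$ by $ae^{\tau\lambda}$. Deform that segment to the arc $Z(iy)$. The connecting pieces have $\operatorname{Re}\lambda<\lambda_*$. Watson's lemma gives the full asymptotic expansion
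$$1-P_\tau(k)\sim\frac{e^{\tau\lambda_*}}{2\pi}\sum_{j\ge0}(-1)^j\,\Gamma(j+\tfrac12)\,\gamma_{2j}(k)\,\tau^{-j-1/2},$$
where $\sum_j\gamma_j(k)u^j=g_k(u)/(1-e^{\lambda_*+u^2})$ and $\gamma_0(k)>0$.

Prices along any infinite set of maturities therefore determine $\lambda_*$, and then each $\gamma_{2j}(k)$ in turn. These determine the even part of $g_k$. By (A.1) they determine $J_k$ just to the right of $\lambda_*$, and by analyticity also near $0$. Lemma A.1 now determines the Taylor series of $\lambda$ and $a$ at $0$. The remaining claims follow from the cumulant expansion in Section 3.1. □

### B.2 Limits of Identification

*Proof of Proposition 2(i).* I perturb the base model while keeping the three price generating functions fixed.

**Step 1: An algebra.** Let $\mathfrak B$ consist of the real power series in $w$ with $\sup_n2^n(1+n)^2|f_n|<\infty$. A multiple of this norm makes $\mathfrak B$ a Banach algebra, as in Chover et al. (1973). Entire functions with real coefficients act on it, and evaluation at $w=1$ is a continuous homomorphism. It contains $W$, $Q=4(1-W)$ and $p^2=Q+s^2/4$.

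Let $\mathfrak D$ be the space of transforms of $\mathfrak B$-valued functions $h$ with finite norm $\sup_y\|h(y)\|/\ell^\circ(y)$. It contains $\ell$, $t\ell$ and the transforms of bounded compactly supported functions. Multiplication by those last transforms, or by elements of $\mathfrak B$, acts boundedly on it. A series $WH'$ is admissible if $H'$ is small in $\mathfrak D$ and vanishes at $\zeta=0,s$.

**Step 2: A four-parameter family.** For $\alpha_0,\alpha_1,d,m\in\mathfrak B$ near $(1,0,1,0)$ and small $w>0$, put
$$o(y)=\tfrac12e^{-my-pd|y|}\big(\alpha_0/p+\alpha_1\operatorname{sgn}y\big)=\frac{\Gamma(y)}{2p}+R(y)\operatorname{sgn}y,$$
where
$$\Gamma=e^{-my}[\alpha_0\cosh pdy-\alpha_1p\sinh pdy],\qquad R=\tfrac12e^{-my}[\alpha_1\cosh pdy-\alpha_0p^{-1}\sinh pdy].$$
Both $\Gamma$ and $R$ are entire in $p^2$ and the parameters, so they are $\mathfrak B$-valued. Let $o_0,\Gamma_0,R_0$ correspond to $(1,0,1,0)$. Then $\int e^{ty}o_0(y)\,dy=1/(Q-x)$, and the base model has
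$$\frac{F_0}{1-F}=\frac{4W}{Q}\Big[1+\frac x{Q-x}\Big]. \tag{B.1}$$

**Step 3: Matching three strikes.** Write $m=(s/2)(d-1)+\mu$. Regard $\boldsymbol\Gamma=(\Gamma(\kappa_j))_{j\le3}$ as a function of $(\alpha_0,\alpha_1,d,\mu)$. Let $\mathsf J$ be its Jacobian in the first three variables at the base point, and let $\mathsf D=\det\mathsf J\in\mathfrak B$. At $w=1$ we have $p^2=s^2/4$, and the rows of $\mathsf J$ are
$$\big(\cosh(k_j/2),\ -(s/2)\sinh(k_j/2),\ -(k_j/2)e^{-k_j/2}\big).$$
A nontrivial combination of $e^k,1,k$ has at most two real zeros, so $\mathsf D(1)\ne0$.

The determinant need not be invertible in $\mathfrak B$, so I use the device of Tougeron (1972). For small real $\epsilon\neq0$ and $\xi\in\mathfrak B^3$, set
$$(\alpha_0-1,\alpha_1,d-1)=WQ\mathsf D\,\xi,\qquad\mu=\epsilon WQ\mathsf D^2 .$$
Taylor expansion at the base point gives
$$\boldsymbol\Gamma-\boldsymbol\Gamma_0=WQ\mathsf D\,\big[\mathsf J\xi+\epsilon\mathsf D\,\partial_\mu\boldsymbol\Gamma+WQ\mathsf D\,\mathcal R(\xi,\epsilon)\big].$$
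Here $\mathcal R$ is a convergent power series over $\mathfrak B$ with no terms of degree below two. The bracket vanishes if
$$\xi=-\operatorname{adj}(\mathsf J)\,[\epsilon\,\partial_\mu\boldsymbol\Gamma+WQ\,\mathcal R(\xi,\epsilon)].$$
The contraction principle gives a solution with $\|\xi\|=O(\epsilon)$. Hence $\Gamma(\kappa_j)=\Gamma_0(\kappa_j)$ for $j=1,2,3$.

**Step 4: Repairing the origin.** Let $\chi$ be smooth and compactly supported, and equal to one on an open interval containing $0$ and the $\kappa_j$. Put
$$\tilde o=o-\chi\,(R-R_0)\operatorname{sgn}y,\qquad \tilde O(t)=\int e^{ty}\tilde o(y)\,dy.$$
On that interval $\tilde o=o_0+(\Gamma-\Gamma_0)/(2p)$. Thus $\tilde o(\kappa_j)=o_0(\kappa_j)$.

The operator $\mathcal N=p^2d^2-(\partial_y+m)^2$ has symbol $N(t)=p^2d^2-(t-m)^2$ and annihilates $\Gamma$ and $R$. Since $R_0(0)=0$ and $R_0'(0)=-1/2$,
$$\mathcal N\tilde o=\delta_0-\operatorname{sgn}y\cdot\mathcal N[\chi(R-R_0)].$$
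All parameter changes are $WQ$ times $O(\epsilon)$. Therefore
$$N\tilde O=1+Q\hat\eta,\qquad N=Q-x+QWn(t). \tag{B.2}$$
Here $\eta$ is a $\mathfrak B$-valued function of size $O(\epsilon)$, supported in the support of $\chi$. The function $n$ is affine in $t$ with $O(\epsilon)$ coefficients in $\mathfrak B$, and is given by $QWn(t)=p^2(d^2-1)+2mt-m^2$.

**Step 5: The model.** Fix real, bounded, compactly supported $\chi_0,\chi_1$ such that $(\hat\chi_0,\hat\chi_1)$ equals $(1,0)$ at $\zeta=0$ and $(0,1)$ at $\zeta=s$. Put $E=E_0\hat\chi_0+E_1\hat\chi_1$, where
$$1+E_0=[1+Wn(-s/2)]^{-1},\qquad 1+E_1=[1+Wn(s/2)]^{-1}.$$
Then $E_0$ and $E_1$ are $W$ times $O(\epsilon)$. Define
$$1-F=(1+E)\frac{N}{4-x}=(1+E)\big[1-W\ell+\tfrac14QWn\ell\big],$$
$$F_0=\frac{4W}Q(1+x\tilde O)(1-F)=W\ell\,(1+E)\,[1+Wn+x\hat\eta].$$
The second equality in each line follows from (B.2). Since $x\ell=4(\ell-1)$, both $F-W\ell$ and $F_0-W\ell$ are $W$ times an $O(\epsilon)$ element of $\mathfrak D$. At $\zeta=0,s$, the choice of $E$ gives $F=F_0=W$. Both perturbations are therefore admissible for small $\epsilon$.

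By (A.3), $\mathcal P_k(x\tilde O)=-se^{-k/2}\tilde o(\kappa)$. By (A.4), (B.1) and Step 4, the two models have the same price generating function at each $k_j$ for small $w>0$. Their prices thus agree at every maturity.

Finally, at $w=1$ we have $1-F=(1+E)(1-\ell)$. So $SVS(\infty)$ is its nonzero base value times $1+E_0(1)$. Moreover
$$QWn(-s/2)=(d-1)[p^2(d+1)-s^2/2]-s\mu-m^2 .$$
Divide by $QW$ and set $w=1$, where $d=1$ and $m=0$. This gives $n(-s/2)=-s\epsilon\mathsf D(1)^2\neq0$, so $E_0(1)\ne0$. □

*Proof of Proposition 2(ii) and (iii).* Choose a bounded $h$, compactly supported in $(-\infty,k_0/s)$, with $\hat h(0)=\hat h(s)=0$ and $\hat h'(0)\neq0$. For (iii) any $k_0$ will do.

For (ii), take $H=0$ and $H_0=\epsilon W_\tau w^\tau\hat h\,(1-W\ell)$. Because $W_\tau W_{n-\tau}\le CW_n$, this is admissible for a small $\epsilon$ independent of $\tau$. It changes the series in (A.4) by $\epsilon W_\tau w^\tau\hat h\,(1-W)/(1-w)$. Each marginal law thus changes by a multiple of $h$. On the support of $h$, a put with $k\ge k_0$ has a payoff affine in $e^{sy}$, so its price is unchanged. But $SVS(\tau)$ changes by $2s\epsilon W_\tau|\hat h'(0)|/\tau\ge e^{-\tau}/K$.

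For (iii), take $H=H_0=\epsilon W_{T+1}w^{T+1}\hat h$. The marginals up to $T$ are unchanged. A new wait begins at each date with probability at least $1/2$. So the expected number of waits of length $T+1$ completed by $\tau>T$ is at least $W_{T+1}(\tau-T)/2$. Each shifts the mean of $X$ by $s\epsilon\hat h'(0)$. Hence $SVS(\tau)$ changes by at least $s\epsilon|\hat h'(0)|W_{T+1}/(T+1)\ge e^{-T}/K$. □

### B.3 Stability

*Proof of Proposition 3.* The quantities compared are bounded by $K$ on the class, so we may assume that $L$ exceeds a threshold depending on $B$, $s$ and the strikes. We may also assume $T\le L^3$, since discarding later maturities increases $L\beta$ by at most $2$. Fix one of the four strikes. Tildes refer to the second model.

**Step 1: A common annulus.** Choose $r_0=r_0(B,s)>0$ so that, throughout the class,
$$r_0^2\le|\lambda_*|/2,\qquad\log\big(b/|\lambda_*|^{1/2}\big)\le s^{2/3}\log(b/r_0).$$
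Fix a large maturity $\tau_1$. For large $L$, the spreads $d_{\tau_1}$ and $\tilde d_{\tau_1}$ are within a factor of two. By Lemma A.3(i), $|\lambda_*-\tilde\lambda_*|\le K/\tau_1\le r_0^2/2$.

On $r_0\le|u|\le b$, put $q=\lambda_*+u^2$ and $\tilde u=u\,[1+(\lambda_*-\tilde\lambda_*)/u^2]^{1/2}$. Then $\tilde u$ is holomorphic and odd in $u$, and $q=\tilde\lambda_*+\tilde u^2$. The function
$$\Delta(u)=\frac{g_k(u)}{2u}+S_k(q)-\frac{\tilde g_k(\tilde u)}{2\tilde u}-\tilde S_k(q)$$
is holomorphic and bounded on the annulus. If $\operatorname{Re}u>0$ and $\operatorname{Re}q\ge0$, then $|\arg u|<\pi/4$ and $\operatorname{Re}\tilde u>0$. At such points Lemma A.3(ii) gives $\Delta(u)=G(q)$, where $G=G_k-\tilde G_k$. Let $K_1$ bound both $\Delta$ and the extension of $G$ in Lemma A.3(iii).

**Step 2: The unobserved maturities.** Put $\varepsilon_1=2Te^{-L}$, and define $Y\ge0$ by
$$\varepsilon_1e^Y=\max\Big(\varepsilon_1,\ \sup_{\operatorname{Re}q\ge0}|G(q)|\Big).$$
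Since $|G|\le2$, we have $Y\le L$. The first $T$ terms of $G$ sum to at most $\varepsilon_1$ in modulus. The rest is a power series in $e^{-q}$ that vanishes to order $T$ and is bounded by $2\varepsilon_1e^Y$. Schwarz's lemma gives
$$|G(q)|\le3\varepsilon_1\qquad\text{for }\operatorname{Re}q\ge Y/T. \tag{B.3}$$
Put $u_1=(Y/T-\lambda_*)^{1/2}$. For small $c_0$ and $s_0$ we have $u_1\le b/40$. On the sector $\Sigma=u_1+\{|\arg u|\le\pi/4\}$ we have $\operatorname{Re}u^2\ge u_1^2$, so $|\Delta|\le3\varepsilon_1$ on its part inside the annulus.

**Step 3: Propagation.** Let $L_1=\log(K_1/3\varepsilon_1)$, which lies in $(0,2L]$ for large $L$. Define
$$\Psi(u)=\max\Big\{\log\frac{|\Delta(u)|}{K_1}-L_1\frac{\log(b/|u|)}{\log(b/r_0)},\ -L_1\Big\}$$
on the annulus, and $\Psi=-L_1$ on $|u|\le r_0$. The first entry is at most $-L_1$ on $|u|=r_0$. So $\Psi$ is continuous, subharmonic and nonpositive on $|u|<b$, and it equals $-L_1$ on $\Sigma$.

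The map $t=(u_1-u)^{2/3}$ takes $\{|u-u_1|<b/2\}\setminus\Sigma$ onto a half-disc. If $u-u_1$ lies at angle $\varphi$ outside the sector, then
$$\operatorname{Re}t=|u-u_1|^{2/3}\sin(2\varphi/3)\le\operatorname{dist}(u,\Sigma)^{2/3}.$$
Use (A.2), the choice of $r_0$, and $s\le Cu_1$. They give
$$|\Delta(u)|\le3\varepsilon_1\exp(CLu_1^{2/3})\quad\text{if }|\lambda_*|^{1/2}\le|u|\le b/10\text{ and }\operatorname{dist}(u,\Sigma)\le3u_1. \tag{B.4}$$

**Step 4: Closing the estimate.** The supremum of $|G|$ is attained at some $q$ with $\operatorname{Re}q=0$ and $|\operatorname{Im}q|\le\pi$. Suppose first that $|\operatorname{Im}q|\le b^2/150$. The root $u$ with positive real part has $|\arg u|<\pi/4$, so $u+u_1\in\Sigma$ and (B.4) applies. Otherwise apply (A.2) to $\log(|G|/K_1)$ on the left half of the disc with center $q+Y/T$ and radius $b^2/300$. By (B.3), this gives $|G(q)|\le3\varepsilon_1\exp(CLu_1^2)$. In either case,
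$$Y\le\log3+CLu_1^{2/3}\le\log3+CLs^{2/3}+CL(Y/T)^{1/3}.$$
By Young's inequality the last term is at most $Y/2+CL^{3/2}T^{-1/2}$. Hence both $Y$ and $Lu_1^{2/3}$ are at most $C(1+L\beta)$. Also $T\le L^3\le K\exp(s^{2/3}L)$. So (B.4) yields
$$|\Delta(u)|\le K\varepsilon_2\quad\text{on }|u|=2|\lambda_*|^{1/2},\qquad\varepsilon_2=e^{-(1-C\beta)L}.$$

**Step 5: Recovery.** The function $D(q)=[g_k(u)+g_k(-u)]/2$ is holomorphic in $q$. On the circle,
$$D/u-\tilde D/\tilde u=\Delta(u)-\Delta(-u)=O(K\varepsilon_2).$$
Multiplying by $u^2\tilde u^2(D/u+\tilde D/\tilde u)$ gives
$$(q-\tilde\lambda_*)D^2-(q-\lambda_*)\tilde D^2=O(K\varepsilon_2)\qquad\text{on }|q-\lambda_*|=4|\lambda_*|.$$
The left side is holomorphic inside this circle. Evaluating it at $q=\lambda_*$, where $D=g_k(0)\ge1/K$, gives $|\lambda_*-\tilde\lambda_*|\le K\varepsilon_2$.

It follows that $|D-\tilde D|\le K\varepsilon_2$ on the circle, and hence inside it. By (A.1), $|J_k-\tilde J_k|\le K\varepsilon_2$ on $|q|\le|\lambda_*|/2$. Now use all four strikes. Cauchy's estimates, Lemma A.1 and the bounds on $\lambda'(0)$ show that each fixed derivative of $\lambda-\tilde\lambda$ and $a-\tilde a$ at $0$ is $O(K\varepsilon_2)$. The remainder bound in Lemma A.2 completes the proof. □

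### B.4 Minimax Inference

*Proof of Proposition 4.*

**Upper bounds.** Bounded $L$ is covered by enlarging $K$. Two accepted models have prices within $e^{-L'}$ of each other, where $L'=L-O(\log L)$. If $L\le c_0T$, apply Proposition 3 with $(L',T')$. This increases $L\beta$ by at most one, and the factor $e^{L-L'}$ is at most $K\varepsilon^{-s^{2/3}}$. If $L>c_0T$ and $L$ is large, then $T'=T$ and $L'\ge c_0T/2$. Apply Proposition 3 with $c_0T/2$ in place of $L$. Taking $c_0$ and $s_0$ small enough that $C\beta\le1/2$ gives the claim.

**Lower bounds.** Suppose two models generate data distributions within total variation distance $1/2$. Under the first, a valid interval contains both values of $SVS(\tau)$ with probability at least $0.4$. Proposition 2(ii) and (iii) therefore give the bounds $e^{-\tau}/K$ and $e^{-\min(\tau,T)}/K$. It remains to obtain $\varepsilon^{1-c\beta}/K$ when $L\le c_0T$. I compare i.i.d. standardized returns with densities $\ell^\circ$ and $\ell^\circ+h$.

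**Step 1: The perturbation.** The Mittag-Leffler function $E_{3/2}(z)=\sum_j z^j/\Gamma(1+3j/2)$ has the following bounds, with principal powers (Podlubny (1999), Section 1.2.7):
$$|E_{3/2}(z)|\le C\exp\big((\operatorname{Re}z^{2/3})^+\big)\ \ (z\in\mathbb C),\qquad E_{3/2}(z)\ge c\exp(z^{2/3})\ \ (z\ge0).$$
Put $\Lambda=L/8$, $\bar\kappa=\max_{\mathcal K}|k|/s$, $N_0=2^{12}$ and $\sigma=c_1(L/T)^{3/4}$. The absolute constant $c_1$ is chosen so that
$$(N_0+1)\sigma\le1,\qquad(N_0+1)^2\sigma^2T\le\Lambda\sigma^{2/3}/16 .$$
For a small $c_2>0$, depending on $s$ and $\mathcal K$, define $\hat h=x\psi$, where
$$\psi(\zeta)=c_2\,\varepsilon\,e^{-3\Lambda\sigma^{2/3}/16}\,\frac{e^{-\bar\kappa\zeta}}{(\zeta+4)^4}\,E_{3/2}(-\Lambda^{3/2}\omega),\qquad\omega=\frac{t-\sigma}{\zeta+4}.$$
On $\operatorname{Re}\zeta\ge-3$ we have $|\omega|\le6$, so the last factor is at most $Ce^{4\Lambda}=C\varepsilon^{-1/2}$. Invert the transform along vertical lines. Moving the line to the right shows that $h=0$ for $y>-\bar\kappa$. The line $\operatorname{Re}\zeta=-3$ gives $|h(y)|\le Kc_2\varepsilon^{1/2}e^{3y}$. Thus $h$ is real and $|h|\le\eta\ell^\circ$ with $\eta=Kc_2\varepsilon^{1/2}$. Also $\hat h(0)=\hat h(s)=0$. By Lemma A.4, both models lie in the class.

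**Step 2: The linear price effect.** By (A.3), the term of $\mathcal P_k((\ell+\hat h)^\tau)$ that is linear in $h$ equals
$$-\frac{s\tau}{2\pi i}\int_{\operatorname{Re}t=0}\psi\,\ell^{\tau-1}e^{-\kappa\zeta}\,d\zeta .$$
Deform the line to a contour symmetric about the real axis. Its upper half runs from $t=\sigma$ to $\sigma+N_0\sigma e^{i\pi/4}$, then horizontally to $N_0\sigma e^{i\pi/4}$, and then outward along $\arg t=\pi/4$. The pole $t=\vartheta$ is not crossed, and the integrand is $O(|\zeta|^{-4})$ in the region swept.

On the upper half, $0\le\arg\omega\le\arg(t-\sigma)$. On the first piece this is at most $\pi/4$, so the Mittag-Leffler factor is bounded. On the other two pieces,
$$|t|\ge N_0\sigma,\qquad|\omega|\le|t|,\qquad\arg\omega\le\pi/4+2\sigma/|t| .$$
There the factor is at most $C\exp(2\Lambda\sigma|t|^{-1/3})\le C\exp(\Lambda\sigma^{2/3}/8)$.

Let $\varrho=\ell(s/2)<1$. On the last piece $t^2$ is imaginary, so $|\ell|\le\varrho$. On the first two, $|\ell|\le\varrho\exp((N_0+1)^2\sigma^2)$. Hence $|\ell|^{\tau-1}\le\varrho^{\tau-1}\exp(\Lambda\sigma^{2/3}/16)$ on the whole contour for $\tau\le T$. The linear term is therefore at most $Kc_2\tau\varrho^\tau\varepsilon$.

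**Step 3: The remaining terms.** These form a signed measure dominated by $\tau^2\eta^2(1+\eta)^\tau(\ell^\circ)^{*\tau}$. The payoff is at most $e^{(sy-k)/2}$. For small $c_2$ they therefore contribute at most $Kc_2^2\tau^2\varrho^{\tau/2}\varepsilon$.

Choose $c_2$ so that the squared price differences sum to at most $\varepsilon^2$ over $k\in\mathcal K$ and $\tau\le T$. This choice does not depend on $T$ or $\varepsilon$. The two Gaussian data distributions are then within total variation distance $1/2$.

**Step 4: Separation.** At every maturity, the variance swap rates differ by $2s|\hat h'(0)|=2s^2\psi(0)$. At $\zeta=0$ we have $-\omega=(s/2+\sigma)/4\ge(s+\sigma)/8$. Thus
$$\psi(0)\ge K^{-1}\varepsilon\exp\Big(\tfrac14\Lambda(s+\sigma)^{2/3}-\tfrac3{16}\Lambda\sigma^{2/3}\Big)\ge K^{-1}\varepsilon^{1-c\beta},$$
because $\sigma^{2/3}=c_1^{2/3}\sqrt{L/T}$. □

### B.5 The Double-Jump Model

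*Proof of Proposition 5.* The affine formula (Duffie et al. (2000), Keller-Ressel (2011)) gives
$$M_\tau(z)=\exp\Big(V_0\psi_\tau+\int_0^\tau F(z,\psi_t)\,dt\Big),\qquad\dot\psi=R(z,\psi),\quad\psi_0=0,$$
where now
$$R=\tfrac12(z^2-z)+(\rho\nu z-\varkappa)\psi+\tfrac12\nu^2\psi^2,\qquad F=\varkappa\bar V\psi+\iota\,\mathbb E[e^{zJ+\psi J_V}-1-z(e^J-1)].$$
For $z\in[0,1]$, the quadratic $R(z,\cdot)$ has a simple root $\psi_\infty\le0$ with $R_\psi<0$, and its other root is positive. The explicit Riccati solution converges to $\psi_\infty$ exponentially fast, uniformly on a complex neighborhood of $[0,1]$. This gives Assumption 1(i), with $\lambda=F(z,\psi_\infty)$ and $a>0$.

The Hessian of $R$ is positive definite, so differentiating $R(z,\psi_\infty)=0$ twice gives $\psi_\infty''>0$. Since $F$ is convex and $F_\psi>0$, we obtain $\lambda''>0$.

Given the jumps and the Brownian motion driving $V$, the return $X_\tau$ is Gaussian with variance $(1-\rho^2)\int_0^\tau V_t\,dt$. Hence, for $|\xi|\ge\eta$,
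$$|M_\tau(\theta+i\xi)|\le\mathbb E\exp\Big(\theta X_\tau-\tfrac12(1-\rho^2)\eta^2\int_0^\tau V_t\,dt\Big).$$
The right side is given by the same affine formula with $R$ lowered by $(1-\rho^2)\eta^2/2$. Its stable root is strictly smaller, so its growth rate is strictly below $\lambda_*$. This proves Assumption 1(ii). □
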